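# Accurate gene lists need not overlap: the sample size for reproducible feature selection in sparse linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when two studies of the same population can agree on useful features in sparse linear discriminant analysis (LDA). Suppose that $s$ of $p$ features carry 99% of the discriminant information. An accurate list can be found from order $s\log(p/s)$ observations. We prove that, in the worst case, order $\{s\log(p/s)\}^2$ observations are needed before the features common to two lists carry even 1% of the information. The bound applies to every selection method. It allows lists longer than $s$ by any constant factor, a shared random seed, a known covariance matrix, and a second study of infinite size. It is sharp, since the same order suffices for identical lists. Under a large fixed bound on the condition number, the sharp order is $s^2+s\log(p/s)$. Without a shared seed, no sample size is enough.

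## 1. Introduction

A classifier built from gene expression data is expected to predict well and also to name the genes that matter. The second task has proved much harder. For instance, two prominent breast cancer signatures, of 70 and 76 genes, have only three genes in common (Ein-Dor et al., 2006). Those authors analysed ranking by marginal correlation and concluded that a stable list requires thousands of patients. Their analysis leaves open whether a better method, which uses the correlations among genes, could avoid this cost.

Sparse LDA is the natural setting for that question. Wang et al. (2012) regard a set of features as optimal when it classifies almost as well as all the features together. Their two-stage rule selects $s$ features by the $l_1$ program of Cai and Liu (2011) and then refits LDA. With high probability it returns one fixed set, so two studies would agree. The proof assumes exact sparsity, bounded eigenvalues, a lower bound on the nonzero coefficients, and $s=o(\sqrt{n/\log p})$. The paper ends by asking for a larger $s$. For prediction, Cai and Zhang (2019) showed that $s=o(n/\log p)$ is enough. Kolar and Liu (2015) sharpened the conditions for support recovery, still with a minimum signal assumption.

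Another line of work asks that two runs of a randomized method, with a shared seed and independent data, return exactly the same output (Impagliazzo et al., 2022). This often squares the sample size; see Bun et al. (2023), Hopkins et al. (2024) and, for selecting large Bernoulli means, arXiv:2612.46744. Natural relaxations remove that cost. In multiple testing, the overhead falls in proportion to the number of disagreements allowed (Hopkins et al., 2024). Approximate agreement of predictions needs a sample size only linear in the VC dimension (Hopkins et al., 2025). Since nobody expects two gene lists to be identical, these results suggest that a useful overlap should be cheap. Limits of reproducible feature selection are also the subject of arXiv:2612.31638. Its full text was not available to us, and we make no comparison with it.

In this work we show that, for correlated features, the weakest useful agreement costs as much as exact agreement. Below the quadratic sample size, each study may report a nearly optimal list while the features they share classify hardly better than a coin. So a square-root restriction on $s$ is intrinsic to reproducible selection, although it is unnecessary for prediction. The main step is the construction of a covariance matrix with exponentially many good signatures, of which any short list can nearly contain only a bounded number.

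Section 2 states the results. Section 3 describes the least favourable models and the algorithms that attain the bounds. Section 4 discusses the limitations, and the proofs are collected in Appendix A.

## 2. Methods

We observe $n/2$ independent vectors from each of $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, where $n\ge4$ is even and $\Sigma$ is positive definite. The class labels are $y=\pm1$. Put $\mu_d=(\mu_1-\mu_2)/2$ and $\beta_0=2\Sigma^{-1}\mu_d$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality. For a set $A$ of features, let
$$\Delta_A=(\mu_d)_A^T(\Sigma_{AA})^{-1}(\mu_d)_A=\max\{(w^T\mu_d)^2:\ \operatorname{supp}w\subset A,\ w^T\Sigma w\le1\}.\tag{1}$$
The best classifier based on $A$ has error $\Phi(-\Delta_A^{1/2})$. We write $\Delta_p$ when all features are used, and $\Delta_{(s)}=\max_{|A|\le s}\Delta_A$.

Fix $C\ge1$, $\eta\in(0,1/4]$ and $\delta>0$. Let $\Theta(s,\kappa)$ be the class of populations satisfying
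$$\kappa^{-1/2}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le\kappa^{1/2},\qquad \delta\le\Delta_p\le3\delta,\qquad \Delta_{(s)}\ge(1-\eta)\Delta_p .$$
The value $\kappa=\infty$ is allowed. The positive constants $K$ and $c$ may change between occurrences.

A *rule* returns a set $\hat A$ of at most $Cs$ features. It may use the sample, private randomization, and a public *seed* $\xi$. The seed is independent of the sample, and its law does not depend on the population.

A *reference list* $A'$ also has at most $Cs$ features. It may depend on the true parameters, on $\xi$, and on independent randomness. Thus $A'$ can come from an independent study of any size, or from any definition of the true signature. The two lists *agree usefully* if
$$\Delta_{\hat A\cap A'}>\eta\,\Delta_p.\tag{2}$$
Counting common features would not be an adequate criterion, because both lists could be padded with the same irrelevant genes.

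We begin with the case in which agreement is automatic.

**Proposition 2.1.** *If $\Sigma$ has condition number at most $\kappa$, then for all sets $A$ and $A'$,*
$$\Delta_p-\Delta_{A\cap A'}\le\kappa\{(\Delta_p-\Delta_A)+(\Delta_p-\Delta_{A'})\}.$$

So accurate lists overlap when the fraction of information they lose is small compared with $1/\kappa$. This is the regime of Wang et al. (2012). Our main result describes what happens when $\kappa$ is large.

**Theorem 2.1.** *There are constants $K,c$, depending only on $C$ and $\eta$, with the following property. Let $s\ge2$, $L=\min(\kappa,p/s)\ge K$ and $H=s\log L$. For every rule and every reference list, some population in $\Theta(s,\kappa)$ satisfies*
$$P(\Delta_{\hat A\cap A'}>\eta\Delta_p)\le K\exp\Big(-\frac{cH^2}{H+n\delta}\Big).$$
*The covariance matrix can be fixed in advance and given to the rule.*

**Remark 2.1.** Take $\delta=9$ and $\eta=10^{-5}$. The best $s$ features then have error below 0.14%. If $H\to\infty$ and $n=o(H^2)$, then with probability tending to one the common features have error above 49%, even when used with their true parameters.

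Independent studies do not usually share a seed. In that case more data do not help.

**Theorem 2.2.** *Under the conditions of Theorem 2.1, suppose that the rule does not use the seed. For every $n$ and every reference list, some population in $\Theta(s,\kappa)$ satisfies*
$$P(\Delta_{\hat A\cap A'}>\eta\Delta_p)\le K/\log L .$$

The first obstruction persists under exact sparsity if the eigenvalues are unrestricted.

**Theorem 2.3.** *There is $K=K(C,\eta,\delta)$ with the following property. Let $s\ge2$, $p\ge(ns)^K$ and $s\log p\ge K\sqrt n\log(ns)$. Let $\hat A$ and $A'$ be produced by two rules with a common seed, from independent samples of size $n$. Then some population with $|\operatorname{supp}\beta_0|\le s$ and $\delta\le\Delta_p\le3\delta$ gives (2) probability at most $\eta$.*

To show that Theorem 2.1 is sharp, we give rules that return identical lists. Write $z_A=\operatorname{arsinh}\Delta_A^{1/2}$ and $z_{(s)}=\operatorname{arsinh}\Delta_{(s)}^{1/2}$.

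**Theorem 2.4.** *Let $\epsilon,\rho\in(0,1)$. Consider either of the following cases.*

*(1) The population is arbitrary, Algorithm 1 is used, and $n\ge K\{s\log(ep/s)+\log(1/\rho)\}^2/(\epsilon\rho)^2$ for an absolute constant $K$.*

*(2) The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$, $\Delta_p\le c_0$, Algorithm 2 is used, and $n\ge K(c_0,\epsilon,\rho)(s^2+s\log p)$.*

*Then $|\hat A|\le s$. There is a set $A^\circ$, depending on the population and the seed but not on the sample, such that with probability at least $1-\rho$,*
$$\hat A=A^\circ,\qquad z_{\hat A}\ge z_{(s)}-\epsilon,$$
*and LDA refitted on $\hat A$ has conditional error at most $\Phi(-\Delta_{(s)}^{1/2})+\epsilon$.*

**Corollary 2.1.** *Let $s\ge2$ and $p/s\ge K$. Apply one rule, with a common seed, to two independent samples of size $n$. The table gives the order of the smallest $n$ at which each goal can be met with probability at least $1/2$ throughout $\Theta(s,\kappa)$. The implied constants depend only on $C,\eta,\delta$ and, when it is fixed, on $\kappa$.*

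| Goal | Fixed $\kappa\ge K$ | $p/s\le\kappa\le\infty$ |
|---|---|---|
| An accurate list, $\Delta_{\hat A}\ge(1-2\eta)\Delta_p$ | $s\log(p/s)$ | $s\log(p/s)$ |
| Useful agreement (2) | $s^2+s\log(p/s)$ | $\{s\log(p/s)\}^2$ |
| Identical accurate lists | $s^2+s\log(p/s)$ | $\{s\log(p/s)\}^2$ |

**Remark 2.2.** The new content is the middle row, together with Theorems 2.2 and 2.3. Lower bounds for exact replication do not imply it, since they are compatible with lists that differ in one feature. Theorem 2.4(1) uses the known combination of exponential weights (McSherry and Talwar, 2007) and correlated sampling (Bun et al., 2023).

## 3. Models and algorithms

In the least favourable models, each feature measures a little signal and several strong confounders. A set of features is useful only if its confounders nearly cancel.

Let $s=2k$. A *design* is a set $J$ of $sq$ features, divided into $s$ *modules* of size $q$. Features in the first $k$ modules have sign $+1$, and the others have sign $-1$. Feature $j$ carries a *letter* $\phi_j$ from a finite alphabet $\mathcal N$. For each $i=1,\dots,\ell$, it lies in one *bucket* $(i,h_i(j))$, which represents a confounder.

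The pairs $(j,i)$ are called *slots*. For $j\in T\subset J$, the slot $(j,i)$ is *lonely in $T$* if its bucket contains no other member of $T$. A set is *$\nu$-closed* if it has at most $\nu\ell s$ lonely slots.

**Proposition 3.1.** *Given $C\ge1$, $K_0\ge2$ and $r_0>0$, there are constants $r\in(0,r_0]$, $\nu\in(0,1)$, $M$ and $K_1$ with the following property. Let $\tau\in(0,1)$, $\ell\ge\ell_0(C,K_0,r_0,\tau)$, $s=2k\ge2$ and $1\le|\mathcal N|\le K_0^\ell$. There is a design with $2^\ell\le q\le K_1^\ell$ satisfying (a)–(c).*

*(a) For every word in $\mathcal N^s$, there is a set $T$ with at most one feature per module, each carrying the prescribed letter. No bucket contains two members of $T$ of equal sign, and at least $(k-\tau s)\ell$ buckets contain two members of $T$. If $s\le2^{\ell/2}$, the last number can be taken to be $k\ell$.*

*(b) If $|A|\le Cs$, there are no $\nu$-closed sets $T_1,\dots,T_M$ with $|T_a\setminus A|\le rs$ for all $a$ and $|T_a\triangle T_{a'}|>rs$ for all $a\ne a'$.*

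*(c) At most $\nu\ell s/4$ slots lie in buckets containing more than $q^3$ features.*

Closed sets are approximate versions of the stopping sets of coding theory (Di et al., 2002). Property (b) is in the spirit of the overlap gap property (Gamarnik, 2021).

Take $\mathcal N\subset\mathbb R^m$ and $d=ms$. For $w\in\mathbb R^J$, let $Vw\in(\mathbb R^m)^s$ have $v$th block $\sum w_j\phi_j$, summed over module $v$. Let $Uw$ have one coordinate per bucket, equal to the signed sum of the $w_j$ in that bucket. For $\theta=(\theta_1,\dots,\theta_s)\in\mathbb R^d$, set $\mu_1=-\mu_2=V^T\theta$. We use two covariance matrices.

- **Model 1.** Here $m=\ell$ and the letters are unit vectors. Buckets with more than $q^3$ features are omitted from $U$, and $\Sigma=V^TV+\gamma^2\ell^{-1}U^TU+\sigma^2I$.
- **Model 2.** All buckets are kept, and $\Sigma=V^TV+t^{-1}U^TU+tI$ for a small $t>0$.

The remaining $p-sq$ features are independent $N(0,\sigma^2)$ noise. They do not affect any $\Delta_A$, and we delete them from all lists.

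We now turn to the algorithms. Let $\hat\Delta_A$ and $\hat z_A$ be the plug-in estimates based on the sample means and the pooled covariance matrix with divisor $n$. Put
$$v_B=\max\{z_A:A\supset B,\ |A|\le s\},$$
and define $\hat v_B$ likewise.

To *draw* from a probability vector $P$ is to return the maximizer of $\log P_a+\xi_a$. Here the $\xi_a$ are fresh independent standard Gumbel variables read from the seed. To *choose* from a finite set $I$ by scores $\hat u_a$, with tolerances $(\epsilon',\rho')$, is to draw from $P_a\propto e^{\lambda\hat u_a}$, where $\lambda=\log(|I|/\rho')/\epsilon'$.

**Algorithm 1.** Choose $\hat A$ from the sets of size $s$ by the scores $\hat z_A$, with tolerances $(\epsilon/2,\rho/3)$.

**Algorithm 2.** Set
$$t=\frac{\epsilon}{\sqrt{128c_0s}},\quad u_0=\frac{\epsilon^2}{96c_0^3},\quad w_0=\frac{\epsilon}{4c_0},\quad N_0=\Big\lfloor\frac{2c_0}{u_0}\Big\rfloor+1,$$
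and $\psi(x)=\frac\pi2\min\{1,(|x|/t-1)_+\}$. Start from $B=\emptyset$, repeat the following steps $N_0$ times, and return $B$.

1. For $j\notin B$, regress feature $j$ on an intercept, the label and the features in $B$. Let $\hat\mu_{j|B}$ be the coefficient of the label.
2. Draw a set $S$ from the product law with inclusion probabilities $\sin^2\psi(\hat\mu_{j|B})$.
3. Choose the new $B$ from the sets $B'$ with $B\subset B'\subset B\cup S$ and $|B'|\le s$. Use the scores $\hat v_{B'}+w_0\hat z_{B'}$ and the tolerances $(w_0u_0/4,\rho/(3N_0))$.

## 4. Discussions

The question of how many features can be selected has two answers. Prediction permits $s$ of order $n/\log p$. Useful agreement permits at most order $\sqrt n$, even under bounded eigenvalues. For general covariance matrices it requires $s\log(p/s)=O(\sqrt n)$. Resampling, aggregation and longer lists of size $O(s)$ cannot remove this restriction, because the lower bounds cover all rules.

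These are worst-case statements, and the constants in the construction are very large. They do not give the sample size needed for a particular dataset, and we report no numerical experiments. The algorithms use exhaustive search and serve only to establish sharpness. Two logarithmic gaps remain: one for condition numbers that grow more slowly than every power of $p/s$, and the factor $\log(ns)$ in Theorem 2.3.

## Appendix A: Proofs

### A.1. Proof of Proposition 2.1

The difference $\Delta_p-\Delta_A$ is the minimum of $(w-\beta_0/2)^T\Sigma(w-\beta_0/2)$ over $w$ supported on $A$. It therefore lies between $\lambda_{\min}|(\beta_0)_{A^c}|^2/4$ and $\lambda_{\max}|(\beta_0)_{A^c}|^2/4$. Now use $(A\cap A')^c=A^c\cup A'^c$. ∎

### A.2. Proof of Proposition 3.1

Put
$$C'=C+2,\quad K_2=C'\{5+2\log(12K_0)+\log C'\}+1,\quad r=\min\Big\{r_0,\frac{e^{-2K_2}}{2C'}\Big\},\quad \Lambda=\frac{K_2}{r}.$$
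Choose an integer $M>2^{C'e^\Lambda}$ and a perfect square $Q\ge2e^{3\Lambda}C'^4$. Set $\nu=1/(8M\log Q)$ and $b=Qk$.

For each letter, give each module $2^\ell$ batches of $q_0=(6\sqrt Q)^\ell$ features carrying that letter. Then $2^\ell\le q\le K_1^\ell$ with $K_1=12K_0\sqrt Q$. Let all $h_i(j)$ be independent and uniform on $\{1,\dots,b\}$. We show that each of (a), (b) and (c) fails with probability at most $1/4$.

*Property (a).* Fix a word and a batch number. A selection of one feature per module is *perfect for $h_i$* if $h_i$ is injective on each sign class and the two images coincide. This has probability
$$P_1=\binom bk k!^2\,b^{-2k}.$$
Suppose that a second selection shares $a$ positive and $a'$ negative features with a perfect one. Condition on the values of $h_i$ on the first selection. The shared features occupy $u$ buckets, where $(a+a')/2\le u\le k$. The second selection is perfect with conditional probability
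$$\binom{b-u}{k-u}(k-a)!\,(k-a')!\,b^{-(2k-a-a')}.$$
Write $(k)_a$ for the falling factorial, so that $(k)_a\ge(k/e)^a$. The ratio of the last probability to $P_1$ is
$$\frac{(k)_u}{(b)_u}\cdot\frac{b^{a+a'}}{(k)_a(k)_{a'}}\le Q^{-u}(eQ)^{a+a'}\le(e\sqrt Q)^{a+a'}.$$
Let $Z$ count the selections that are perfect for all $\ell$ functions. Averaging over pairs of selections gives
$$\frac{EZ^2}{(EZ)^2}\le\Big(1+\frac{(e\sqrt Q)^\ell}{q_0}\Big)^s\le(1+2^{-\ell})^s .$$
Hence $P(Z>0)\ge\exp(-s2^{-\ell})$.

Now consider selections of at most one feature per module in which no bucket holds two features of equal sign. Let $\ell Y$ be the largest number of doubly occupied buckets among them. Then $Z>0$ implies $Y=k$. Changing all the values $h_i(j)$ in one module changes $Y$ by at most one, since the feature from that module can be discarded.

By the bounded differences inequality (McDiarmid, 1989), each tail of $Y-EY$ at distance $x$ has probability at most $e^{-2x^2/s}$. Thus
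$$P(Y\le k-\tau s)\,P(Y\ge k)\le e^{-\tau^2s}.$$
For large $\ell$ it follows that $P(Y\le k-\tau s)\le e^{-\tau^2s/2}$. The batches are independent, so (a) fails with probability at most $K_0^{\ell s}\exp(-2^{\ell-1}\tau^2s)\le1/4$.

If $s\le2^{\ell/2}$, then $P(Z>0)\ge1/e$. The stronger form of (a) then fails with probability at most $K_0^{\ell s}\exp(-2^\ell/e)\le1/4$.

*Property (b).* Fix $G\subset J$ with $1\le g=|G|\le C's$, and a partition of $G$ into at most $2^M$ classes. Let $n_j$ be the size of the class of $j$, and put
$$\omega_j=\Big(\frac{b}{\max(n_j,e^{-\Lambda}s)}\Big)^{1/2}.$$
The choice of $Q$ gives $1\le\omega_j\le(b/C's)^{2/3}\le Q$.

A *block* is either a pair of features in the same class or any subset of $G$ with at least three elements. A slot of $G$ is *covered* if the members of $G$ in its bucket form a block. Let $W_i$ be the product of $\omega_j$ over the covered slots $(j,i)$.

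A given block $S$ lies in a single bucket of $h_i$ with probability $b^{1-|S|}$, and these events are independent for disjoint blocks. Sum over all families of disjoint blocks, assigning each block to its smallest element. This gives
$$EW_i\le\prod_{j\in G}\Big(1+\sum_{\text{blocks }S\ni j}b^{1-|S|}\prod_{j'\in S}\omega_{j'}\Big).$$
Pairs contribute at most $n_jb^{-1}(b/n_j)=1$ to the inner sum. Since $2u/3\le u-1$ for $u\ge3$, blocks of size $u\ge3$ contribute at most
$$\frac{(C's)^{u-1}}{(u-1)!}\,b^{1-u}\Big(\frac b{C's}\Big)^{2u/3}\le\frac1{(u-1)!}.$$
Therefore $EW_i\le e^g$.

For each $g$ there are at most $(sq)^g2^{Mg}/g!\le e^sq^g2^{Mg}$ partitioned sets. By Markov's inequality, all of them satisfy
$$\sum_{i=1}^\ell\log W_i\le2\ell g+g\log q+s,\tag{3}$$
except with probability $\sum_{g\ge1}(2^Me^{-\ell})^g\le1/4$. We deduce (b) from (3).

Let $G$ be a union of at most $M$ sets that are $\nu$-closed, and assume $|G|\le C's$. Partition $G$ according to membership in these sets. An uncovered slot either is alone in its bucket within $G$, or shares it with exactly one feature of another class. In both cases the bucket contains a slot that is lonely in one of the sets. So there are at most $2M\nu\ell s$ uncovered slots, and
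$$\sum_i\log W_i\ge\ell\sum_{j\in G}\log\omega_j-2M\nu\ell s\log Q .$$
We also have
$$2\log\omega_j=\log(Q/2)+\min\{\log(s/n_j),\Lambda\},\qquad \frac{2\log q}{\ell}\le\log Q+2\log(12K_0).$$
When these are inserted in (3), the terms $g\log Q$ cancel. For $\ell\ge4$ we obtain
$$\sum_{j\in G}\min\{\log(s/n_j),\Lambda\}\le g\{5+2\log(12K_0)\}+s .$$
Every summand is at least $-\log C'$. Hence
$$\#\{j\in G:\ n_j\le e^{-x}s\}\le K_2s/x\qquad(0<x\le\Lambda).\tag{4}$$

Suppose that $A$ and $T_1,\dots,T_M$ violate (b). We first claim that $\bigcup_aT_a$ has at most $s$ elements outside $A$. Otherwise, let $G$ be the first partial union with $|G\setminus A|>s$, so that $|G|\le C's$. By (4), at most $s/2$ features lie in classes of size at most $e^{-2K_2}s$. There are at most $C'e^{2K_2}$ other classes. Each is contained in some $T_a$, so it has at most $rs$ elements outside $A$. Thus $|G\setminus A|\le s/2+C'e^{2K_2}rs\le s$, a contradiction.

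We may therefore apply (4) to the whole union, with $x=\Lambda$. At most $rs$ features lie in classes of size at most $e^{-\Lambda}s$, and there are at most $C'e^\Lambda$ larger classes. By the choice of $M$, two of the sets contain exactly the same larger classes. They differ in at most $rs$ features, which is again a contradiction.

*Property (c).* The bucket of a given slot contains on average at most $sq/b\le q$ other features. So it has more than $q^3$ features with probability at most $q^{-2}$. The expected number of such slots is at most $\ell s/q$, and (c) fails with probability at most $4/(\nu q)\le1/4$. ∎

### A.3. Proof of Theorem 2.1

We may assume that $s$ is even, by replacing $(s,C)$ with $(s-1,2C)$ if necessary. The same reduction is used in A.4 and A.5. Put
$$\sigma=\eta/8,\qquad\alpha=\sigma^2/\sqrt C,\qquad r_0=\sigma^2/2,\qquad K_0=1+\sqrt{2/\sigma},$$
and take $r,\nu,M,K_1$ from Proposition 3.1. Then set
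$$\zeta_i=\frac\sigma C\Big(\frac\nu{4C}\Big)^i,\qquad i_0=\Big\lceil\frac{4C}\nu\Big\rceil,\qquad\gamma=\frac{4\sqrt C}{\nu\zeta_{i_0}},\qquad\tau=\frac{\sigma}{2(2+\gamma^2)}.$$
All these constants depend only on $C$ and $\eta$.

Let $\ell=\lfloor\log L/(4\log K_1)\rfloor$, which is large when $L\ge K$. Use Model 1, with $\mathcal N$ a $\sqrt{2\sigma}$-net of the unit sphere of size at most $K_0^\ell$. Then $sq\le p$ and $d=\ell s\asymp H$.

The eigenvalues of $\Sigma$ lie between $\sigma^2$ and $q+\gamma^2q^3+\sigma^2$. So the condition number is at most $q^4\le\kappa$ for large $\ell$. Multiplying all observations by a constant then gives the required eigenvalue bounds without changing any $\Delta_B$. By (1), $\theta\mapsto\Delta_B(\theta)^{1/2}$ is a seminorm bounded by $|\theta|$.

Call $\theta\neq0$ *flat* if all the $|\theta_v|$ are equal. Let $\Pi_{T,v}$ be the projection onto the span of the letters of $T$ in module $v$. Call module $v$ *aligned* for $T$ if $|\Pi_{T,v}\theta_v|\ge\alpha|\theta_v|$, and let $N(T,\theta)$ be the number of aligned modules. In Steps 1 and 2 we normalize a flat $\theta$ so that $|\theta_v|=1$.

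*Step 1: every flat $\theta$ has a good signature.* Choose for each $v$ a letter whose inner product with $\theta_v$ is at least $1-\sigma$. Let $w$ be the indicator of the set $T$ given by (a). Then
$$(1-2\tau)s\le|T|\le s,\qquad |Vw|^2\le s,\qquad |Uw|^2\le2\tau\ell s .$$
Consequently,
$$\Delta_{(s)}(\theta)^{1/2}\ge\frac{(1-\sigma)(1-2\tau)}{(1+2\tau\gamma^2+\sigma^2)^{1/2}}\,|\theta|\ge(1-2\sigma)|\theta|.\tag{5}$$

*Step 2: an informative set contains a closed set.* We claim the following.

> If $\theta$ is flat, $|B|\le Cs$ and $\Delta_B(\theta)^{1/2}\ge3\sigma|\theta|$, then $B$ contains a $\nu$-closed set $T$ with $N(T,\theta)\ge\sigma^2s$.

Take $w$ supported on $B$ with $w^T\Sigma w\le s$ and $\langle\theta,Vw\rangle\ge3\sigma s$. Then
$$|Vw|\le\sqrt s,\qquad|Uw|\le\sqrt{\ell s}/\gamma,\qquad\sum_j|w_j|\le\sqrt C\,s/\sigma .$$
For some $0\le i<i_0$, at most $\nu s/4$ features satisfy $\zeta_{i+1}<|w_j|\le\zeta_i$. Let $T=\{j:|w_j|>\zeta_{i+1}\}$.

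Those intermediate features account for at most $\nu\ell s/4$ lonely slots of $T$. By (c), the omitted buckets account for at most another $\nu\ell s/4$. The remaining $N_1\le C\ell s$ lonely slots lie in distinct rows of $U$ and have $|w_j|>\zeta_i$. Summing the triangle inequality over these rows gives
$$N_1\zeta_i\le\sqrt{C\ell s}\,|Uw|+\ell Cs\,\zeta_{i+1}.$$
Hence $N_1\le\nu\ell s/2$, and $T$ is $\nu$-closed.

The aligned modules contribute at most $\sqrt{N(T,\theta)s}$ to $\langle\theta,Vw\rangle$. In the other modules, the members of $T$ contribute at most $\alpha\sum_j|w_j|\le\sigma s$, and the remaining features at most $Cs\zeta_0=\sigma s$. So $\sqrt{N(T,\theta)s}\ge\sigma s$, which proves the claim.

*Step 3: useful agreement forces a common label.* Fix a maximal family $\mathcal F$ of $\nu$-closed sets of size at most $Cs$ whose pairwise symmetric differences exceed $rs$. Its members serve as labels. Define
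$$\mathcal F(A)=\{F\in\mathcal F:|F\setminus A|\le rs\},\qquad D_F=\{\theta:N(F,\theta)\ge\sigma^2s/2\}.$$
By (b), $|\mathcal F(A)|<M$ whenever $|A|\le Cs$.

For $\theta$ with nonzero blocks, let $\bar\theta_v=\sqrt{2\delta/s}\,\theta_v/|\theta_v|$. Then $\bar\theta$ is flat, $|\bar\theta|^2=2\delta$, and $N(\cdot,\theta)=N(\cdot,\bar\theta)$.

Apply Step 2 to $B=A\cap A'$. By maximality, the resulting set $T$ satisfies $|T\triangle F|\le rs$ for some $F\in\mathcal F$. Changing one feature changes $N$ by at most one. Therefore
$$\Delta_{A\cap A'}(\bar\theta)^{1/2}\ge3\sigma|\bar\theta|\quad\Longrightarrow\quad\theta\in D_F\ \text{ for some }F\in\mathcal F(A)\cap\mathcal F(A').\tag{6}$$

*Step 4: a common label is unlikely.* Give $\theta$ the prior $N(0,(2\delta/d)I_d)$, and fix $F\in\mathcal F$. At most $\sigma^2s/4$ modules contain more than $h=4C/\sigma^2$ members of $F$.

A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $x$ in absolute value with probability at most $2e^{-mx^2/2}$. So each of the other modules is aligned with probability at most $2he^{-m\alpha^2/(2h)}$, independently. For large $m$,
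$$P(D_F)\le2^s\big(2he^{-m\alpha^2/(2h)}\big)^{\sigma^2s/4}\le e^{-c_1d},\tag{7}$$
where $c_1=c_1(C,\eta)>0$.

An observation can be written as $V^T(y_i\theta+Z_i)$ plus independent noise, with $Z_i\sim N(0,I_d)$. Even if the vectors $y_i\theta+Z_i$ are revealed, $x=\theta+n^{-1}\sum_iy_iZ_i$ is sufficient for $\theta$. After standardization, $x$ and $\theta$ are Gaussian vectors with coordinatewise correlation $\varrho$, where
$$1-\varrho^2=\frac d{d+2n\delta}.$$

Condition on the seed, and put
$$f_F(x)=P(F\in\mathcal F(\hat A)\mid x),\qquad g_F(\theta)=1_{D_F}(\theta)\,P(F\in\mathcal F(A')\mid\theta).$$
Then $\sum_FEf_F\le M$, $\sum_FEg_F\le M$ and $Eg_F\le e^{-c_1d}$.

We use Gaussian hypercontractivity (Nelson, 1973) in the form $Ef(x)g(\theta)\le\|f\|_{1+\varrho}\|g\|_{1+\varrho}$. Its use to bound agreement probabilities follows Bogdanov and Mossel (2011). Our functions take values in $[0,1]$, and $1/(1+\varrho)\ge1/2+(1-\varrho^2)/8$. By (6) and the Cauchy–Schwarz inequality,
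$$P\big\{\Delta_{\hat A\cap A'}(\bar\theta)^{1/2}\ge3\sigma|\bar\theta|\big\}\le\sum_F(Ef_F\,Eg_F)^{1/(1+\varrho)}\le M\exp\Big(-\frac{c_1d^2}{8(d+2n\delta)}\Big).\tag{8}$$
The bound is unchanged by averaging over the seed.

*Step 5: choice of the population.* We have
$$E|\theta-\bar\theta|^2\le2\delta\,E(\chi^2_m/m-1)^2=4\delta/m .$$
So for large $m$, the event $|\theta-\bar\theta|\le\sigma|\bar\theta|$ has prior probability at least $1/2$. Fix a $\theta$ in this event for which the conditional probability in (8) is at most twice the stated bound.

By (5) and the seminorm property,
$$(1-3\sigma)\sqrt{2\delta}\le\Delta_{(s)}^{1/2}\le\Delta_p^{1/2}\le(1+\sigma)\sqrt{2\delta}.$$
Since $\sigma=\eta/8\le1/32$, this population lies in $\Theta(s,\kappa)$. Finally, (2) implies
$$\Delta_{\hat A\cap A'}(\bar\theta)^{1/2}\ge\{\sqrt\eta\,(1-3\sigma)-\sigma\}|\bar\theta|\ge3\sigma|\bar\theta| .$$
The theorem follows because $d\asymp H$. ∎

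### A.4. Proof of Theorem 2.2

The argument is topological, as are the obstructions of Chase et al. (2023) and Hopkins et al. (2025). Keep the model of A.3, and take $\theta=\sqrt{2\delta/s}\,(\vartheta,\dots,\vartheta)$ with $\vartheta$ on the unit sphere of $\mathbb R^\ell$. By (5), all these populations lie in $\Theta(s,\kappa)$. The functions $f_F(\vartheta)=P_\vartheta(F\in\mathcal F(\hat A))$ are continuous, and their sum is less than $M$.

The matrix $S_F=s^{-1}\sum_v\Pi_{F,v}$ has trace at most $C$. Let $P_F$ be the projection onto its eigenspaces with eigenvalues at least $\lambda_0=\alpha^2\sigma^2/2$. Its rank is at most $C/\lambda_0$. If $\theta\in D_F$, then $\vartheta^TS_F\vartheta\ge\lambda_0$, and so $P_F\vartheta\ne0$.

Put $a=MC/(\lambda_0\ell)$ and
$$\Psi(\vartheta)=\sum_F(f_F(\vartheta)-a)_+P_F\vartheta .$$
Fewer than $M/a$ terms are nonzero at any point. Hence the range of $\Psi$ lies in a finite union of proper subspaces of $\mathbb R^\ell$.

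Suppose that $\vartheta^T\Psi(\vartheta)>0$ everywhere. Normalized linear interpolation then shows that $\Psi/|\Psi|$ is homotopic to the identity of the sphere. Such a map is onto, which is a contradiction. So $\vartheta^T\Psi(\vartheta)=0$ for some $\vartheta$. At this point, $f_F\le a$ for every $F$ with $\theta\in D_F$.

The two lists are independent. By (6), the probability of (2) is at most
$$a\sum_FP(F\in\mathcal F(A'))\le aM\le K/\log L .\qquad∎$$

### A.5. Proof of Theorem 2.3

Keep the constants of A.3, and put $\epsilon_1=\min\{\sigma\sqrt{2\delta},\eta/\sqrt{2n}\}$ and $\ell=\lfloor\log(p/s)/\log K_1\rfloor$. For large $K$ we have $\ell\asymp\log p$ and $s\le2^{\ell/2}$.

Let $\mathcal N$ be an $\epsilon_1/(2\sqrt s)$-net of the ball of radius $\sqrt{3\delta}$ in $\mathbb R^m$, where $m=\lfloor c\ell/\log(ns)\rfloor$. For small $c=c(\eta,\delta)$, the volume bound gives $|\mathcal N|\le K_0^\ell$. By increasing $K$, both $m$ and $d/\sqrt n$ can be made to exceed any given constant. We use Model 2.

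We first verify the claim of Step 2 for small $t$. Let $T$ be the union of the supports of the vectors in $\ker U\cap\mathbb R^B$. None of these supports has a lonely slot, so $T$ has none.

If $w\in\mathbb R^B$ and $w^T\Sigma w\le1$, then $|Vw|\le1$ and $|Uw|\le\sqrt t$. So $w$ is within $O(\sqrt t)$ of $\ker U\cap\mathbb R^B$, uniformly over the finitely many sets $B$. For small $t$ it follows that
$$\Delta_B(\theta)^{1/2}\le\Big(\sum_v|\Pi_{T,v}\theta_v|^2\Big)^{1/2}+\sigma|\theta|.$$
Under the hypothesis of Step 2, this gives $N(T,\theta)+\alpha^2s\ge4\sigma^2s$. Since $\alpha\le\sigma$, the claim holds.

Steps 3 and 4 now apply without change. As in Step 5, there is a $\theta$ with $|\theta-\bar\theta|\le\sigma|\bar\theta|$ under which the event in (8) has probability at most $\eta/2$.

Apply the strong form of (a) to the letters nearest to the blocks $\theta_v$. This gives an indicator vector $w$ with $s$ nonzero entries such that $Uw=0$ and $|Vw-\theta|\le\epsilon_1/2$. Replace $\mu_d=V^T\theta$ by
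$$\mu_d'=\Sigma w=V^TVw+tw .$$
The new discriminant direction is $2w$, which is $s$-sparse.

We may assume $\sqrt{ts}\le\epsilon_1/2$. The Mahalanobis distance between $\mu_d$ and $\mu_d'$ is then at most $\epsilon_1$. So each $\Delta_B^{1/2}$ changes by at most $\epsilon_1$. The joint law of the $2n$ observations changes by at most $\sqrt{2n}\,\epsilon_1/2\le\eta/2$ in total variation.

The new value of $\Delta_p^{1/2}$ is $(|Vw|^2+ts)^{1/2}$, which is within $2\sigma|\bar\theta|$ of $|\bar\theta|$. Hence $\delta\le\Delta_p\le3\delta$. In the new population, (2) implies
$$\Delta_{\hat A\cap A'}(\bar\theta)^{1/2}\ge\{\sqrt\eta\,(1-2\sigma)-2\sigma\}|\bar\theta|\ge3\sigma|\bar\theta| .$$
Its probability is therefore at most $\eta$. ∎

### A.6. Proof of Theorem 2.4

*Uniform estimation.* The errors in estimating $\mu_d$ and $(\mu_1+\mu_2)/2$ can be written as $\Sigma^{1/2}g/\sqrt n$ and $\Sigma^{1/2}g_0/\sqrt n$. The pooled covariance matrix is $\Sigma^{1/2}Z^TZ\Sigma^{1/2}/n$. Here $g$, $g_0$ and the $(n-2)\times p$ matrix $Z$ are independent and standard Gaussian. For nonempty $A$,
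$$\hat z_A=\max_{u\in\Sigma^{1/2}\mathbb R^A,\ |u|=1}\operatorname{arsinh}\frac{\langle\Sigma^{-1/2}\mu_d+g/\sqrt n,\,u\rangle}{|Zu|/\sqrt n}.\tag{9}$$
Let $\tilde z_A$ be the same expression with the denominator replaced by its maximum with $1/2$. The gradient of $\operatorname{arsinh}(a/b)$ has norm $1/b$, so $\tilde z_A$ is $2/\sqrt n$-Lipschitz in $(g,Z)$.

Put $e_n=4[\{s\log(ep/s)+\log(12/\rho)\}/n]^{1/2}$, which we may assume is at most $1/2$. Let $\mathcal E$ be the event that $|\langle g,u\rangle|$, $|\langle g_0,u\rangle|$ and $\big||Zu|-\sqrt n\big|$ are at most $\sqrt n\,e_n$ for all $u$ in (9) and all $|A|\le s$.

The singular values of an $N\times s$ standard Gaussian matrix lie within $\sqrt s+x$ of $\sqrt N$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Also $P(\chi_s>\sqrt s+x)\le e^{-x^2/2}$. A union bound over the sets of size $s$ gives $P(\mathcal E^c)\le\rho/3$. On $\mathcal E$,
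$$\hat z_A=\tilde z_A,\qquad|\hat z_A-z_A|\le3e_n\qquad(|A|\le s).\tag{10}$$

*One choice.* Draws from $P$ and $P'$ with the same seed both equal $a$ with probability
$$\Big\{\sum_{a'}\max\Big(\frac{P_{a'}}{P_a},\frac{P'_{a'}}{P'_a}\Big)\Big\}^{-1}\ge\frac{\min(P_a,P'_a)}{\sum_{a'}\max(P_{a'},P'_{a'})}.$$
Summing over $a$ shows that they differ with probability at most $\|P-P'\|_1$.

Consider a choice from a fixed set $I$ in either algorithm. Let $\tilde P$ be its probability vector computed with $\tilde z$, and let $a^\circ$ be the draw from $E\tilde P$. The scores are $4/\sqrt n$-Lipschitz, so $|\nabla\tilde P_a|\le8\lambda\tilde P_a/\sqrt n$. The Gaussian inequality $E|f-Ef|\le\sqrt{\pi/2}\,E|\nabla f|$ (Pisier, 1986) gives
$$E\|\tilde P-E\tilde P\|_1\le11\lambda/\sqrt n .$$
Moreover, the chosen score falls more than $\epsilon'$ below the largest with probability at most $|I|e^{-\lambda\epsilon'}=\rho'$. Let $u_a$ denote the population scores. Outside $\mathcal E^c$ and an event of probability at most $\rho'+11\lambda/\sqrt n$, the choice $\hat a$ therefore satisfies
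$$\hat a=a^\circ,\qquad u_{\hat a}\ge\max_au_a-\epsilon'-12e_n.\tag{11}$$
This proves the assertions about $\hat A$ in case (1).

*Screening in case (2).* Fix $B$, and let $\mu_{j|B}=(\mu_d)_j-\Sigma_{jB}\Sigma_{BB}^{-1}(\mu_d)_B$. Schur complements inherit the eigenvalue bounds. So for $S$ disjoint from $B$,
$$c_0^{-1}\sum_{j\in S}\mu_{j|B}^2\le\Delta_{B\cup S}-\Delta_B\le c_0\sum_{j\in S}\mu_{j|B}^2.\tag{12}$$
In particular, at most $4c_0^2/t^2=O(s)$ indices have $|\mu_{j|B}|>t/2$. Let $S^\circ$ be the draw in step 2 of the algorithm made with the true $\mu_{j|B}$. It has size $O(s)$ and contains every $j$ with $|\mu_{j|B}|\ge2t$.

Given the data on $B$, the estimate $\hat\mu_{j|B}$ is normal with mean $\mu_{j|B}$ and variance at most $c_0(1+\hat\Delta_B)/n$. We work on the event $\{\hat\Delta_B\le K\}$, which contains $\mathcal E$ and depends only on those data. All the errors are then at most $t/2$, except with probability $2pe^{-cn/s}$.

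Put $\psi_j=\psi(\hat\mu_{j|B})-\psi(\mu_{j|B})$. The two product laws have Hellinger affinity $\prod_j\cos\psi_j$, so their $l_1$ distance is at most $2(\sum_j\psi_j^2)^{1/2}$. When all the errors are at most $t/2$, only the $O(s)$ indices with $|\mu_{j|B}|>t/2$ contribute. Each has conditional mean square $E\psi_j^2\le Ks/n$. Hence
$$P(\mathcal E,\ S\ne S^\circ)\le2pe^{-cn/s}+Ks/\sqrt n .$$

The choice based on $S^\circ$ has $\log|I|=O(s)$, so $\lambda=O(s)$. Define an ideal run by using $S^\circ$ and $a^\circ$ in every round. It does not depend on the sample. We may therefore condition on its earlier seed variables and apply the preceding bounds to each step. By a union bound, with probability at least $1-\rho$ the event $\mathcal E$ holds, the actual run equals the ideal run, and every choice is within $w_0u_0/2$ of the best population score.

*Progress in case (2).* We use (12) as in the analysis of forward selection by Das and Kempe (2011). Suppose that $v_B-z_B\ge\epsilon/4$. Let $A\supset B$ attain $v_B$, and put $B'=B\cup(A\cap S^\circ)$. Then $v_{B'}=v_B$, and
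$$\epsilon^2/16\le\Delta_A-\Delta_B\le c_0^2(\Delta_{B'}-\Delta_B)+4c_0t^2s .$$
Here $4c_0t^2s=\epsilon^2/32$ and $d\Delta/dz\le3c_0$. It follows that $z_{B'}-z_B\ge u_0$. So the round increases $v_B+w_0z_B$ by at least $w_0u_0/2$.

This quantity starts at $z_{(s)}$ and never exceeds $z_{(s)}+w_0c_0$. Within $N_0$ rounds we therefore reach a set $B$ with $v_B-z_B<\epsilon/4$ and $v_B+w_0z_B\ge z_{(s)}$. It satisfies $z_B\ge z_{(s)}-\epsilon/2$, and later rounds only enlarge it.

*Refitting.* If $\hat A$ is nonempty, the fitted LDA direction is proportional to $\Sigma^{-1/2}\hat u$, where $\hat u$ attains (9). On $\mathcal E$,
$$\operatorname{arsinh}\langle\Sigma^{-1/2}\mu_d,\hat u\rangle\ge z_{\hat A}-6e_n,$$
and the error in the intercept is at most $e_n$. So the misclassification rate is at most $\Phi(-\sinh(z_{\hat A}-7e_n))$. This also holds when $\hat A$ is empty. The function $z\mapsto\Phi(-\sinh z)$ is $1/2$-Lipschitz, and $7e_n\le\epsilon$ for large $K$, which gives the last assertion. ∎

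### A.7. Proof of Corollary 2.1

By (10), maximizing $\hat z_A$ gives an accurate list once $n\ge Ks\log(p/s)$. Theorem 2.4, with $\rho=1/4$ and a small $\epsilon=\epsilon(\eta,\delta)$, gives the upper bounds in the last row. Identical accurate lists agree usefully because $1-2\eta>\eta$. Theorem 2.1 supplies the quadratic lower bounds.

It remains to prove that every goal requires order $s\log(p/s)$ observations. Take $\Sigma=I$ and $\mu_1=-\mu_2=\sqrt{\delta/s}\,1_S$. Here $S$ contains one uniformly chosen feature from each of $s$ disjoint groups of size $\lfloor p/s\rfloor$. Each goal requires $|\hat A\cap S|>\eta s$.

For a fixed list, this event has probability at most $P_0=2^{Cs}\lfloor p/s\rfloor^{-\eta s}$. The mutual information between $S$ and the sample is at most $n\delta/2$. By Fano's inequality, the success probability is at most $(n\delta/2+\log2)/\log(1/P_0)$. Hence $n\delta\ge cs\log(p/s)$. ∎

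## References

Bogdanov, A., Mossel, E., 2011. On extracting common random bits from correlated sources. IEEE Trans. Inform. Theory 57.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., Sorrell, J., 2023. Stability is stable: connections between replicability, privacy, and adaptive generalization. arXiv:2303.12921.

Cai, T., Liu, W., 2011. A direct estimation approach to sparse linear discriminant analysis. J. Amer. Statist. Assoc. 106.

Cai, T., Zhang, L., 2019. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. J. R. Stat. Soc. B 81.

Chase, Z., Moran, S., Yehudayoff, A., 2023. Stability and replicability in learning. FOCS.

Das, A., Kempe, D., 2011. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. ICML.

Davidson, K., Szarek, S., 2001. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I.

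Di, C., Proietti, D., Telatar, E., Richardson, T., Urbanke, R., 2002. Finite-length analysis of low-density parity-check codes on the binary erasure channel. IEEE Trans. Inform. Theory 48.

Ein-Dor, L., Zuk, O., Domany, E., 2006. Thousands of samples are needed to generate a robust gene list for predicting outcome in cancer. Proc. Natl. Acad. Sci. 103.

Gamarnik, D., 2021. The overlap gap property: a topological barrier to optimizing over random structures. Proc. Natl. Acad. Sci. 118.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., Ye, C., 2024. Replicability in high dimensional statistics. arXiv:2406.02628.

Hopkins, M., Impagliazzo, R., Ye, C., 2025. Approximate replicability in learning. arXiv:2510.20200.

Impagliazzo, R., Lei, R., Pitassi, T., Sorrell, J., 2022. Reproducibility in learning. STOC.

Kolar, M., Liu, H., 2015. Optimal feature selection in high-dimensional discriminant analysis. IEEE Trans. Inform. Theory 61.

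McDiarmid, C., 1989. On the method of bounded differences. Surveys in Combinatorics.

McSherry, F., Talwar, K., 2007. Mechanism design via differential privacy. FOCS.

Nelson, E., 1973. The free Markoff field. J. Funct. Anal. 12.

Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206.

Wang, C., Cao, L., Miao, B., 2012. Optimal feature selection for sparse linear discriminant analysis and its applications in gene expression data. arXiv:1206.1660.

arXiv:2612.31638. Reproducibility in feature selection: fundamental limits and how bagging helps.

arXiv:2612.46744. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities.
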